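# Query Learning of Ordered Multi-Terminal Binary Decision Diagrams from Feasible Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of an ordered multi-terminal binary decision diagram (OMTBDD) are threshold tests on real features, many Boolean assignments describe no real input. We study membership and equivalence queries restricted to the remaining, *feasible*, assignments. For a bounded number of thresholds per feature, we determine exactly which orders of $m$ variables permit polynomial learning: those that interleave $O(\log m)$ features at a time. For the order that passes twice through $d$ features, learning polynomial-size diagrams can cost $2^{d^{1/2-\eta}}$ for any $\eta>0$, and the exponent $1/2$ is optimal. These lower bounds are unconditional and hold for randomized learners with unlimited computation.

## 1. Introduction

An *ordered multi-terminal binary decision diagram (OMTBDD)* computes a finite-valued function by testing Boolean variables in a fixed order. Nakamura [1] gave a polynomial-time algorithm, QLearn-OMTBDD, that identifies such a diagram from membership and equivalence queries. He used it to convert classifiers on real features into OMTBDDs, with one Boolean variable for each branching condition, such as $z_1>3$.

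These variables are not independent. No input satisfies $z_1>3$ and fails $z_1>2$. The algorithm joins the prefix of one assignment to the suffix of another, so it may ask about just such a combination. This does no harm in the experiments of [1], where the teacher is a known tree or forest and can be evaluated on any truth values. A classifier that accepts only real inputs, however, cannot answer.

In this paper, we ask whether these impossible queries are needed. The answer depends on the variable order. Let $w$ be the largest number of features that are tested both before and after some position in the order. Let $T$ be the largest number of thresholds of a feature, $m$ the number of variables, and $n$ the size of the target. The *cost* of a learner is the larger of its number of queries and the size of its largest hypothesis.

Our main result is that, for **every** order and suitable $n$, learning from feasible assignments costs more than
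$$n^{(w/\log n)^{1/4-\eta}}.$$
A simple reduction to QLearn-OMTBDD runs in time polynomial in $n$, $m$ and $T^w$. Hence, for bounded $T$, a family of orders permits polynomial learning if and only if $w=O(\log m)$.

For the order that visits the features in rounds, we raise $1/4$ to $1/2$ and show that $1/2$ is optimal. Thus two thresholds per feature suffice to turn a quadratic number of queries into an exponential cost. We also show, under a standard cryptographic assumption, that some orders remain hard for approximate learning with hypotheses of any form.

**Related Work.** Query learning was introduced by Angluin [2]. The algorithms for ordered diagrams of Gavaldà and Guijarro [3] and Nakamura [4, 1] may query the whole Boolean cube. Contradictory paths are familiar in diagrams over arithmetic predicates [5, 6], and minimizing a diagram for a partial function is NP-hard [7]. That work concerns functions given explicitly. Automata have been learned from teachers who may answer "don't care" [8, 9, 10], and the recent algorithm of [10] has an exponential query bound. In our problem the excluded set is simple and known in advance, and hypotheses need not be close to minimal. We know of no earlier superpolynomial lower bound for this problem, nor of a classification of its orders.

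Both of our algorithms adapt known ideas. The first treats "don't care" as an additional value, as in [8]. The second takes a vote among a few consistent hypotheses, following Bshouty et al. [11] and Hellerstein et al. [12]. The latter obtained a similar square-root exponent for DNF formulas when only equivalence queries are allowed.

Our adversary follows the method of approximate fingerprints and certificates [13, 14]. The rank argument in Lemma 2 comes from the study of Sperner capacity [15, 16]; for prime moduli, the set bound it uses is a theorem of Alon (see [17]). Sampling at geometric rates, used in Lemma 4, is standard [18]. The new step is a family of small diagrams that imitates a very large one with exponentially small error at each feasible point, and that can be placed in any order with large $w$.

## 2. Preliminaries

We write $\log$ for $\log_2$. A *predicate order* $\pi$ on real features $z_1,\dots,z_d$ is a sequence of $m\ge2$ distinct predicates $x_1,\dots,x_m$, each of the form $[z_j>\theta]$. An assignment $\mathbf x\in\{0,1\}^m$ is *feasible* if it lists the truth values of the predicates at some point of $\mathbb R^d$. Equivalently, within each feature, no true predicate has a larger threshold than a false one. Let $F$ be the set of feasible assignments. If each feature has at most $T$ thresholds, then $|F|\le (T+1)^d$.

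An OMTBDD is a rooted acyclic graph. Each internal node is labeled by a predicate and has a $0$-edge and a $1$-edge, and the indices of the predicates increase along every path. The value $D(\mathbf x)$ is the label of the sink that $\mathbf x$ reaches in $D$. The *size* of $D$ is its number of nodes. A prefix of length $i$ *arrives at* the first node on its path that is a sink or tests some $x_j$ with $j>i$.

The learner knows $\pi$ and a bound $n\ge 2$ on the size of the target $D$. Sink labels lie in $\{0,\dots,n-1\}$, and our lower bounds use only $0$ and $1$. Two kinds of queries are allowed.

- A *feasible membership query* gives some $\mathbf x\in F$ and receives $D(\mathbf x)$.
- A *feasible equivalence query* gives an OMTBDD $H$ in the order $\pi$. The answer is YES if $H=D$ on $F$. Otherwise it is some $\mathbf x\in F$ with $H(\mathbf x)\ne D(\mathbf x)$, together with $D(\mathbf x)$.

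The learner *succeeds* when it receives YES. Let $C(\pi,n)$ be the least worst-case cost of a deterministic learner that always succeeds. Computation is free in this measure, so lower bounds on cost are also lower bounds on time.

We use the following result.

**Fact 1** (Nakamura [1]). *Suppose a function on $\{0,1\}^m$ has an OMTBDD of size at most $N$, where $N\ge2$. With unrestricted queries, QLearn-OMTBDD identifies it in time polynomial in $N$ and $m$. It asks at most $N$ equivalence queries, each with an OMTBDD in the same order, and at most $2N(\lceil\log m\rceil+3N)$ membership queries.*

## 3. Open Features

*Cut $i$* separates $x_1,\dots,x_i$ from the remaining predicates. A feature is *open* at a cut if it has predicates on both sides. Let $w=w(\pi)$ be the largest number of features open at one cut.

**Example 1.** If the predicates of each feature are consecutive, then $w\le1$. In a *round-robin order*, every feature has $T\ge2$ thresholds. The order lists the smallest thresholds of $z_1,\dots,z_d$, then the second smallest, and so on. Here $w=d$.

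Call a prefix of length $i$ *consistent* if it extends to a feasible assignment. Its *profile* is its restriction to the features open at cut $i$. An open feature has at most $T-1$ predicates in the prefix, and these have at most $T$ consistent patterns. So there are at most $T^w$ profiles at each cut. The profile and the next bit determine whether the longer prefix is consistent and, if so, its profile. We can therefore construct a diagram $\Phi$ of size at most $(m+1)T^w+1$ that recognizes $F$.

The lower bound needs open features that a diagram can process in small batches. A *$(g,k)$-system* consists of a cut and $g$ disjoint *groups* of $k$ features each, subject to two conditions.

- **S1.** Each of these features has a chosen *left* predicate before the cut and a chosen *right* predicate after it. No other threshold of the feature lies between their thresholds.
- **S2.** Among the chosen left predicates, those of each group are consecutive in $\pi$. The same holds among the chosen right predicates.

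The groups may occur in different orders on the two sides.

For each feature of a system, define a *left bit* $y$ and a *right bit* $y'$. They are the values of its left and right predicates if the left threshold is the smaller, and the complements of those values otherwise. Every feasible assignment satisfies
$$y'\le y. \tag{1}$$
By S1, the three pairs satisfying (1) can all be realized while the other predicates of the feature keep fixed values.

## 4. Algorithms

### 4.1. Adding a Sink

Let $D^\bot$ equal $D$ on $F$ and a new label $\bot$ elsewhere. Algorithm **ExtraSink** runs QLearn-OMTBDD on $D^\bot$ and answers its queries as follows.

1. A membership query in $F$ is passed to the teacher. Any other membership query is answered by $\bot$.
2. For a hypothesis $H$, search the product of $H$ and $\Phi$ for a feasible $\mathbf x$ with $H(\mathbf x)=\bot$, or an infeasible $\mathbf x$ with $H(\mathbf x)\ne\bot$. If one exists, return it as a counterexample.
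3. Otherwise, relabel $\bot$ as $0$ and ask a feasible equivalence query. Stop on YES, and otherwise return the teacher's counterexample.

### 4.2. Voting

Put $L=\log|F|$, $r=\lceil\sqrt{L/\log n}\,\rceil$ and $q=8\cdot2^{2L/r}$. Algorithm **Vote** maintains the set $\mathcal V$ of possible targets, viewed as functions on $F$, that agree with all answers so far. It repeats the following step.

1. If at some $\mathbf x\in F$ no value is taken by more than a $1-1/q$ fraction of $\mathcal V$, ask a membership query at $\mathbf x$.
2. Otherwise, ask an equivalence query with a smallest OMTBDD that computes the majority value of $\mathcal V$ at every point of $F$.

This algorithm is not computationally efficient. Its purpose is to bound $C(\pi,n)$.

### 4.3. Correctness and Efficiency

**Theorem 1.** *Let $N=(m+1)nT^w+1$.*

1. *ExtraSink succeeds in time polynomial in $N$, with at most $N$ equivalence queries and $2N(\lceil\log m\rceil+3N)$ membership queries.*
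2. *Vote succeeds with cost at most $9n\ln(2mn^2)\cdot2^{2\sqrt{L\log n}}$.*

*Proof.* See Appendix A. ∎

## 5. Lower Bounds

### 5.1. Hard Targets

Let $\ell=2^\lambda\ge4$. For $b\in\mathbb Z_\ell=\{0,\dots,\ell-1\}$, let $\langle b\rangle$ be the $\lambda$-bit expansion of $b$ followed by its bitwise complement. Define strings of length $4\lambda$ by
$$\beta(b)=\begin{cases}\langle b\rangle\,0^{2\lambda}&b\text{ even},\\ 0^{2\lambda}\,\langle b\rangle&b\text{ odd},\end{cases}\qquad \alpha(a)=\beta(a)\vee\beta(a-1).$$
The residues $a$ and $a-1$ have opposite parity, and the strings $\langle b\rangle$ are distinct and of equal weight. Hence $\alpha$ and $\beta$ are injective and, comparing bit by bit,
$$\beta(b)\le\alpha(a)\iff a-b\in\{0,1\}\pmod\ell. \tag{2}$$

**Example 2.** For $\ell=4$ we have $\alpha(1)=0011\,0110$. This string dominates $\beta(0)=0011\,0000$ and $\beta(1)=0000\,0110$. It dominates neither $\beta(2)=1001\,0000$ nor $\beta(3)=0000\,1100$.

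Suppose that $\pi$ has an $(\ell^2,4\lambda u)$-system for an integer $u\ge1$. Divide each group into $u$ *blocks* of $4\lambda$ features, and number the features within each block. There are $t=u\ell^2$ blocks.

An assignment is *well formed with code* $(\mathbf a,\mathbf b)\in\mathbb Z_\ell^t\times\mathbb Z_\ell^t$ if, in every block $j$, the left bits spell $\alpha(a_j)$ and the right bits spell $\beta(b_j)$. By (1) and (2), a feasible well-formed assignment satisfies
$$\mathbf a-\mathbf b\in\{0,1\}^t. \tag{3}$$

For a matrix $M$ over $\mathbb Z_\ell$ with $t$ columns, define Boolean functions
$$f(\mathbf x)=[\mathbf x\text{ is well formed and }\mathbf a=\mathbf b],$$
$$f_M(\mathbf x)=[\mathbf x\text{ is well formed and }M\mathbf a=M\mathbf b].$$

The function $f$ needs a very large diagram even on $F$, whereas $f_M$ has a small one when $M$ has few rows. An unrestricted learner can tell the two apart by finding a nonzero vector in the kernel of $M$. By (3), feasible queries test only $0/1$ vectors. We choose $M$ at random so that any given nonzero $0/1$ vector is exponentially unlikely to lie in its kernel. A teacher can then answer according to $f$ for a very long time.

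### 5.2. Query Complexity

**Theorem 2.** *For every $\eta>0$ there is an integer $c\ge1$ with the following property. Let $\pi$ be any predicate order and put $R=w/\log n$. If $R\ge c$ and $n\ge R^c$, then*
$$C(\pi,n)>n^{R^{1/4-\eta}}.$$
*If in addition $\pi$ is a round-robin order, then*
$$C(\pi,n)>n^{R^{1/2-\eta}}.$$
*In both cases, for every randomized learner there are a two-valued target and a teacher against which it succeeds within the stated cost with probability at most $1/2$.*

*Proof.* See Appendix B. ∎

The theorem applies as soon as $w$ is a large constant multiple of $\log n$. This locates the boundary of polynomial learnability exactly.

**Theorem 3.** *Let $\Pi$ be any family of predicate orders in which $T$ is bounded. The following are equivalent for learning from feasible queries over $\Pi$.*

1. *Some learner succeeds in time polynomial in $n$ and $m$.*
2. *$C(\pi,n)$ is bounded by a polynomial in $n$ and $m$.*
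3. *$w=O(\log m)$.*

*With no bound on $T$, the same equivalence holds with "quasi-polynomial" in 1 and 2, and with $w$ bounded by a polynomial in $\log m$ in 3.*

*Proof.* Theorem 1(1) shows that 3 implies 1; for the last assertion, use $T^w\le m^w$. Clearly 1 implies 2.

Assume 2. Take $c$ from Theorem 2 with $\eta=1/8$, and put $n=m^c$. Then $R=w/(c\log m)\le m$, so $n\ge R^c$. Hence either $R<c$ or
$$R^{1/8}<\frac{\log C(\pi,n)}{\log n}.$$
The right side is bounded by a constant in the polynomial case, and by a polynomial in $\log m$ in the quasi-polynomial case. Since $w=cR\log m$, this gives 3. ∎

**Corollary 1.** *Fix $T\ge2$ and $\eta>0$. For every sufficiently large constant $c$, the round-robin order on $d$ features with $n=d^c$ satisfies, for all large $d$,*
$$2^{d^{1/2-\eta}}\le C(\pi,n)\le2^{O(\sqrt{d\log d})}.$$

*Proof.* Apply Theorem 2 with $w=d$, and Theorem 1(2) with $L=d\log(T+1)$. ∎

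**Remark 1.** The difficulty comes from the restriction on membership queries. If only equivalence queries are restricted to $F$, QLearn-OMTBDD works unchanged and stops at the first YES. If only membership queries are restricted, the proof of Theorem 2 still applies, since its counterexamples remain legal.

### 5.3. Other Hypothesis Classes

Theorem 2 concerns exact learning with hypotheses in the order $\pi$. For some orders, a computational obstacle remains when both requirements are dropped.

We assume pseudorandom functions in $\mathrm{NC}^1$. These are keyed functions $G_\kappa:\{0,1\}^s\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log s)$. For a random key, no polynomial-time oracle algorithm distinguishes $G_\kappa$ from a random function with non-negligible advantage. Such functions exist under the decisional Diffie–Hellman assumption [19].

**Theorem 4.** *Under this assumption, there are predicate orders with $T=2$, and efficiently samplable distributions on their feasible sets, with the following property. No polynomial-time learner using random examples and feasible membership queries learns all two-valued targets of size $O(m)$ to error $1/4$ with probability $3/4$. This holds for hypotheses of any form that can be evaluated in polynomial time.*

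*Proof.* See Appendix C. ∎

## 6. Conclusions and Future Work

Efficient learning of OMTBDDs over threshold predicates can depend on queries that correspond to no real input. With boundedly many thresholds per feature, such queries can be avoided exactly when $O(\log m)$ features are open at every cut. When the teacher is a black box, interleaving therefore matters in the choice of an order, even if the target diagram is small.

Two questions remain open. For unbounded $T$, we have characterized quasi-polynomial learnability but not polynomial learnability. We also do not know whether the exponent $1/4$ in Theorem 2 can be raised to $1/2$ for every order.

## References

[1] A. Nakamura, Query learning algorithm for ordered multi-terminal binary decision diagrams, arXiv:2303.03195 (2023).

[2] D. Angluin, Queries and concept learning, Machine Learning 2 (1988).

[3] R. Gavaldà, D. Guijarro, Learning ordered binary decision diagrams, ALT 1995.

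[4] A. Nakamura, An efficient query learning algorithm for ordered binary decision diagrams, Information and Computation 201 (2005).

[5] S. Chaki, A. Gurfinkel, O. Strichman, Decision diagrams for linear arithmetic, FMCAD 2009.

[6] D. Chakraborty, C. Dubslaff, S. Kanav, J. Křetínský, C. Weinhuber, Explaining control policies through predicate decision diagrams, arXiv:2503.06420 (2025).

[7] M. Sauerhoff, I. Wegener, On the complexity of minimizing the OBDD size for incompletely specified functions, IEEE Trans. CAD 15 (1996).

[8] Y.-F. Chen, A. Farzan, E. Clarke, Y.-K. Tsay, B.-Y. Wang, Learning minimal separating DFA's for compositional verification, TACAS 2009.

[9] M. Leucker, D. Neider, Learning minimal deterministic automata from inexperienced teachers, ISoLA 2012.

[10] J. Laumen, L. Snel, F. Vaandrager, An L# based algorithm for active learning of minimal separating automata, arXiv:2605.15294 (2026).

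[11] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. Syst. Sci. 52 (1996).

[12] L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio, Tight bounds on proper equivalence query learning of DNF, COLT 2012.

[13] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990).

[14] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996).

[15] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, L. A. Shepp, The Sperner capacity of linear and nonlinear codes for the cyclic triangle, J. Algebraic Combin. 2 (1993).

[16] A. Blokhuis, On the Sperner capacity of the cyclic triangle, J. Algebraic Combin. 2 (1993).

[17] H. Huang, O. Klurman, C. Pohoata, On subsets of the hypercube with prescribed Hamming distances, arXiv:1812.05989 (2018).

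[18] L. Valiant, V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986).

[19] M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, J. ACM 51 (2004).

[20] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. Syst. Sci. 50 (1995).

[21] D. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, J. Comput. Syst. Sci. 38 (1989).

## Appendix A. Proof of Theorem 1

(1) Represent a consistent prefix by its length, its profile, and the node of $D$ at which it arrives. Send inconsistent prefixes to a sink labeled $\bot$. This gives an OMTBDD for $D^\bot$ of size at most $N$.

Every answer that ExtraSink supplies is correct for $D^\bot$. In particular, in step 3 the hypothesis never takes the value $\bot$ on $F$, so relabeling changes nothing there. Step 2 is a reachability search in a graph of polynomial size. The claim follows from Fact 1.

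(2) Each node is described by a predicate and two children, or by a sink label. So initially
$$|\mathcal V|\le(mn^2+n)^n\le(2mn^2)^n.$$
A membership query leaves at most a $1-1/q$ fraction of $\mathcal V$, and a counterexample leaves less than a $1/q$ fraction. The target is never removed. Hence there are at most $qn\ln(2mn^2)+1$ queries, and $q\le8\cdot2^{2\sqrt{L\log n}}$.

To bound the hypothesis size in step 2, draw $r$ members of $\mathcal V$ independently and uniformly. At a given point of $F$, the probability that at least half of them miss the majority value is at most
$$2^rq^{-r/2}=2^{-r/2-L}<1/|F|.$$
So for some choice of $r$ members, a strict majority of them gives that value at every point of $F$.

Run their diagrams in parallel. A node of the product is an $r$-tuple of nodes, and it tests the earliest predicate tested by any component. Label each tuple of sinks by a most frequent value. The resulting OMTBDD has size at most $n^r\le n2^{\sqrt{L\log n}}$. ∎

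## Appendix B. Proof of Theorem 2

**Lemma 1.** *Every order with $w\ge32kg^2$ has a $(g,k)$-system. A round-robin order has one whenever $w\ge kg$.*

*Proof.* For a round-robin order, cut after the first round. Choose the two smallest thresholds of each feature, and group consecutive features.

In general, take a cut with $w$ open features. The sorted list of thresholds of an open feature contains two neighbors whose predicates lie on opposite sides of the cut. Choosing these gives S1.

Put $P=4g$ and keep exactly $2kP^2=32kg^2$ of the features. Sort them by the positions of their left predicates and split them into $P$ consecutive *rows* of $2kP$ features. Split them likewise into $P$ *columns* by their right predicates. A *cell* is the intersection of a row and a column.

Take a maximal family of cells that lie in distinct rows and distinct columns and have at least $k$ features each. Suppose it has fewer than $g$ cells. Their rows and columns then contain fewer than $2g\cdot2kP=kP^2$ features. By maximality, every cell outside those rows and columns has fewer than $k$ features. These cells also contain fewer than $kP^2$ features in total, a contradiction.

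Take $k$ features from each of $g$ cells of the family. Since the rows and columns are distinct, S2 holds. ∎

In Lemmas 2–5, we use the notation of Section 5.1. We assume that $\ell\ge512$ and that $\pi$ has an $(\ell^2,4\lambda u)$-system. We also fix an integer $\sigma\ge2$ and put
$$\rho=\ell^{1/\sigma},\qquad \tau=\frac{\ell}{6\rho}.$$
Note that $3\le\tau\le\ell-1$.

**Lemma 2.** *Every OMTBDD that agrees with $f$ on $F$ has size at least $e^{u\ell}$.*

*Proof.* Fix the features outside the system. Give the unchosen predicates of the other features the fixed values described after (1). Let $\mathbf p(\mathbf a)$ be the resulting assignment before the cut whose left bits encode $\mathbf a$. Let $\mathbf s(\mathbf b)$ be the assignment after the cut whose right bits encode $\mathbf b$. By S1 and (2), the concatenation $\mathbf p(\mathbf a)\mathbf s(\mathbf b)$ is feasible whenever $\mathbf a-\mathbf b\in\{0,1\}^t$.

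Let $H$ agree with $f$ on $F$. For a node $v$, let $A_v$ be the set of $\mathbf a$ such that $\mathbf p(\mathbf a)$ arrives at $v$. Suppose that $\mathbf a,\mathbf b\in A_v$ and $\mathbf a-\mathbf b\in\{0,1\}^t$. Then
$$f(\mathbf p(\mathbf a)\mathbf s(\mathbf b))=H(\mathbf p(\mathbf a)\mathbf s(\mathbf b))=H(\mathbf p(\mathbf b)\mathbf s(\mathbf b))=1,$$
so $\mathbf a=\mathbf b$.

Define a real matrix $J$ indexed by $\mathbb Z_\ell$. Its $(a,b)$ entry is $1$ if $a=b$, is $-1$ if $a-b=1$, and is $0$ otherwise. Each row sums to zero, so $J$ has rank at most $\ell-1$.

The tensor power $J^{\otimes t}$ has unit diagonal, and its $(\mathbf a,\mathbf b)$ entry vanishes unless $\mathbf a-\mathbf b\in\{0,1\}^t$. Its principal submatrix on $A_v$ is therefore the identity, which gives $|A_v|\le(\ell-1)^t$. The sets $A_v$ cover $\mathbb Z_\ell^t$, so the number of nodes is at least
$$(1-1/\ell)^{-t}\ge e^{t/\ell}=e^{u\ell}.\qquad∎$$

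**Lemma 3.** *If $M$ has at most $(2\sigma+4)u$ rows, then $f_M$ has an OMTBDD of size at most $\ell^{(2\sigma+13)u}$.*

*Proof.* The diagram tests only the $8\lambda u\ell^2$ chosen predicates. By S2, it meets one group at a time on each side. It stores the bits read from the current group, and an accumulator with one entry of $\mathbb Z_\ell$ for each row of $M$. The accumulator starts at zero.

At the end of a group, the diagram decodes the blocks of that group, moving to the $0$-sink if this fails. Write $M_j$ for column $j$ of $M$. For each block $j$ of the group, it adds $a_jM_j$ to the accumulator before the cut, and subtracts $b_jM_j$ after the cut. It then forgets the stored bits. It outputs $1$ exactly when the final accumulator is zero.

Each level has at most $2^{4\lambda u}\ell^{(2\sigma+4)u}=\ell^{(2\sigma+8)u}$ nodes. Since $8\lambda\le\ell$ and $u\le\ell^u$, there are at most $\ell^{4u}$ levels. With the two sinks, the size is at most $\ell^{(2\sigma+12)u}+2\le\ell^{(2\sigma+13)u}$. ∎

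**Lemma 4.** *There is a distribution on matrices $M$ over $\mathbb Z_\ell$, with $t$ columns and at most $(2\sigma+4)u$ rows, such that every nonzero $\boldsymbol\delta\in\{0,1\}^t$ satisfies*
$$\Pr[M\boldsymbol\delta=0]\le2^{-u\tau}.$$

*Proof.* Write $|\boldsymbol\delta|$ for the number of ones in $\boldsymbol\delta$. The matrix has three parts.

The first part is a row of ones. Its product with $\boldsymbol\delta$ is nonzero whenever $1\le|\boldsymbol\delta|<\ell$.

The second part is a fixed matrix with $3u$ rows whose product with $\boldsymbol\delta$ is nonzero whenever $1\le|\boldsymbol\delta|\le u$. To see that it exists, note that a uniformly random matrix maps a given nonzero $0/1$ vector to zero with probability $\ell^{-3u}$. The number of vectors in question is at most
$$(et/u)^u=(e\ell^2)^u<\ell^{3u}.$$

Put $h=\max(\ell,u)$. Every remaining vector satisfies
$$h\le|\boldsymbol\delta|\le u\ell^2\le h\rho^{2\sigma}.$$
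The third part has $u$ rows for each scale $i=1,\dots,2\sigma$. All their entries are independent. An entry at scale $i$ is $1$ with probability $q_i=\ell/(6h\rho^i)$, and $0$ otherwise. The total number of rows is $1+3u+2\sigma u\le(2\sigma+4)u$.

Given a remaining vector, choose $i$ with $h\rho^{i-1}\le|\boldsymbol\delta|\le h\rho^i$. Let $X$ be the integer inner product of $\boldsymbol\delta$ with one row at scale $i$. Then $X$ is binomial with mean $\mu\in[\tau,\ell/6]$. It vanishes modulo $\ell$ only if $X=0$ or $X\ge\ell$. Using $3\le\tau\le\ell-1$, we obtain
$$\Pr[X=0]\le e^{-\tau}\le2^{-\tau-1},$$
$$\Pr[X\ge\ell]\le\binom{|\boldsymbol\delta|}{\ell}q_i^\ell\le\Big(\frac{e\mu}{\ell}\Big)^\ell\le2^{-\ell}\le2^{-\tau-1}.$$
So each row at this scale gives zero with probability at most $2^{-\tau}$. The $u$ rows are independent, and the claim follows. ∎

**Lemma 5.** *Let $n\ge\ell^{(2\sigma+13)u}$ and $Q=2^{u\tau-1}$. For every randomized learner, there are a two-valued target of size at most $n$ and a teacher against which it succeeds within cost $Q$ with probability at most $1/2$. In particular, $C(\pi,n)>Q$.*

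*Proof.* Stop the learner whenever it is about to exceed cost $Q$. Since $Q<e^{u\ell}$, Lemma 2 lets us fix, for every hypothesis $H$ of size at most $Q$, a point $\mathbf x_H\in F$ at which $H$ and $f$ differ.

The *ideal teacher* answers membership queries according to $f$, and answers a hypothesis $H$ with $(\mathbf x_H,f(\mathbf x_H))$. It never says YES.

Draw $M$ as in Lemma 4. By Lemma 3, $f_M$ is a legal target. Its teacher returns $\mathbf x_H$ whenever this is a counterexample to $H$ for $f_M$, and otherwise gives any legal answer.

Fix the learner's random bits. Its run against the ideal teacher involves at most $Q$ feasible points, as membership queries or counterexamples. These points do not depend on $M$. By (3), $f_M$ and $f$ differ at a feasible point only if that point is well formed, $\mathbf a-\mathbf b$ is a nonzero $0/1$ vector, and $M(\mathbf a-\mathbf b)=0$.

By Lemma 4, the two functions therefore agree at all these points with probability at least $1-Q2^{-u\tau}=1/2$. In that event, induction on the queries shows that the run against the teacher for $f_M$ equals the ideal run, so the learner does not succeed. Averaging over the random bits gives a fixed $M$ for which the learner fails with probability at least $1/2$. ∎

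*Proof of Theorem 2.* We may assume $\eta<1/4$. Put $\sigma=\lceil1/\eta\rceil$ and $\gamma=2\sigma+13$. Let $\nu=1/4$ for a general order and $\nu=1/2$ for a round-robin order.

Let $\ell=2^\lambda$ be the power of two with $R^\nu/6<\ell\le R^\nu/3$. Take $c\ge\gamma$ large enough that $R\ge c$ implies $\ell\ge512$. Then $n\ge R^c\ge\ell^\gamma$, so
$$u=\Big\lfloor\frac{\log n}{\gamma\lambda}\Big\rfloor$$
satisfies $u\ge1$, $u\ge\log n/(2\gamma\lambda)$ and $n\ge\ell^{\gamma u}$.

Put $g=\ell^2$ and $k=4\lambda u\le\log n$. If $\nu=1/4$, then $32kg^2\le R\log n=w$. If $\nu=1/2$, then $kg\le w$. In either case Lemma 1 supplies the required system, and Lemma 5 applies.

Since $u\tau\ge3$, $\nu/\sigma\le\eta/2$ and $\lambda\le\log R$, we have
$$\log Q\ge\frac{u\tau}{2}=\frac{u\,\ell^{1-1/\sigma}}{12}\ge\frac{R^{\nu-\eta/2}}{144\,\gamma\log R}\,\log n.$$
Enlarge $c$, depending only on $\eta$, so that $R^{\eta/2}\ge144\gamma\log R$ for all $R\ge c$. Then $Q\ge n^{R^{\nu-\eta}}$, and Lemma 5 gives all the assertions. ∎

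## Appendix C. Proof of Theorem 4

Following Angluin and Kharitonov [20], we use copies of the input bits and force them to agree. Here feasibility enforces a part of the agreement that the diagram does not check.

By Barrington's theorem [21], a fan-in-two circuit of depth $O(\log s)$ has an equivalent width-five branching program of polynomial length that reads one input bit per step. By inserting idle steps, we may assume that the program for $G_\kappa$ reads $v_1,\dots,v_s$ in this order $P$ times. Here $P$ is polynomial in $s$ and independent of $\kappa$.

Take a feature $z_{i,p,b}$ for each $1\le i\le s$, $1\le p\le P$ and $b\in\{0,1\}$, with predicates
$$y_{i,p,b}=[z_{i,p,b}>0],\qquad y'_{i,p,b}=[z_{i,p,b}>1].$$
The order lists all $y$ sorted by $(i,p,b)$, followed by all $y'$ sorted by $(p,i,b)$. For $\mathbf v\in\{0,1\}^s$, let $E(\mathbf v)$ be the feasible assignment with $y_{i,p,b}=y'_{i,p,b}=[v_i=b]$. The distribution is that of $E(\mathbf v)$ for uniform $\mathbf v$.

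On the first half of the order, the target checks that for each $i$ there is a bit $v_i$ with $y_{i,p,b}=[v_i=b]$ for all $p$ and $b$. On the second half, it checks that $y'_{i,p,0}+y'_{i,p,1}=1$ for all $i$ and $p$. At the same time it runs the program, using $y'_{i,p,1}$ for the $p$th reading of $v_i$. It outputs $0$ if a check fails, and the output of the program otherwise. This diagram has constant width and hence size $O(m)$.

Feasibility gives $y'\le y$. A feasible assignment therefore passes both checks exactly when it equals some $E(\mathbf v)$, and its value is then $G_\kappa(\mathbf v)$. So each random example and each feasible membership query can be simulated with at most one call to $G_\kappa$.

Suppose a learner as in the theorem exists. Run it through this simulation, enforcing its polynomial time bounds. Compare its prediction at $E(\mathbf v)$ with the oracle's value at a fresh uniform $\mathbf v$. For the oracle $G_\kappa$, the two agree with probability at least $9/16$. For a random function, they agree with probability at most $1/2+s^{O(1)}2^{-s}$. This contradicts pseudorandomness. ∎
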